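# Boosting to the Bayes Risk under Instance-Dependent Label Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting can be made insensitive to label noise that is equal for all instances. When the flip probability changes with the instance, general guarantees either keep an error term that no amount of data removes or have exponential cost. This paper shows that boosting reaches the Bayes risk, for every distribution of instances, when the Bayes rule is a large-margin vote of base-rules and the flip probabilities are unknown monotone Lipschitz functions of other unknown votes. Logistic and probit noise are special cases. For margin $\gamma$, Lipschitz constant $B$, and accuracy $\varepsilon$, it suffices to use trees with $O(\ell)$ nodes and $2^{O(\ell^2)}$ samples per unit of VC dimension, where $\ell\approx\log(B/\gamma\varepsilon)$. For $B=1/\gamma$ and small fixed $\varepsilon$, both orders are optimal among all methods that access the base-rules through a base learner for small trees. We also obtain quasi-polynomial guarantees for noise given by any piecewise linear function of votes with a bounded number of pieces.

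## 1 Introduction

Label noise is a long-standing difficulty for boosting. Convex potential boosters can fail even when every label is flipped with the same small probability [2]. Uniform noise of this kind can be handled with symmetric losses or with branching programs [3, 4]. In practice, however, some instances are mislabeled more often than others, and the features responsible need not be those that determine the class. For instance, the rate of wrong diagnoses may depend on the quality of an image.

Mazuelas and Álvarez [1] asked for finite-sample guarantees that cover such noise and compare with the Bayes risk. Their bounds for robust minimax boosting (RMBoost) allow arbitrary flip probabilities, but contain a term proportional to the mean or the standard deviation of those probabilities. This term does not decrease with the training size. Polynomial-time methods for bounded noise have a similar limitation, since they guarantee an error near the largest flip probability [5–8].

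This paper removes the term due to noise when the noise, like the Bayes rule, can be described with the base-rules. The learner does not know this description and has no clean or repeated labels. Our contributions are the following.

- We show that trees of logarithmic size are weak learners for the conditional probability of the noisy label, under every distribution of instances.
- We prove finite-sample bounds showing that boosting such trees reaches the Bayes risk. With decision stumps as base-rules, the total running time is quasi-polynomial.
- We prove matching lower bounds on the size of the trees and on the number of samples. They hold for methods with unlimited computation and an exact base learner.
- We show that without structure in the noise, the trees must be exponentially larger.

*Notations:* $\mathbb 1\{\cdot\}$ is an indicator, $(\cdot)_+$ is the positive part, and $\mathrm{sign}(0)=1$. The sign of a vector is taken componentwise. For a polynomial $P$, $\|P\|$ is the sum of the absolute values of its coefficients. Constants in $O_m(\cdot)$ depend only on $m$.

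## 2 Preliminaries

We first describe the learning problem and the noise models, and then review the closest results.

### 2.1 Problem formulation

Let $\mathrm p^*$ be the underlying distribution on $\mathcal X\times\{-1,+1\}$, and let $R(\mathrm h)$ be the error probability of a rule $\mathrm h$ under $\mathrm p^*$. The training samples $(x_1,y_1),\dots,(x_n,y_n)$ are drawn independently from a distribution $\mathrm p^{\rm tr}$ with the same marginal on $\mathcal X$. This marginal is arbitrary.

The base-rules form a set $\mathcal H$ of functions $\mathcal X\to\{-1,+1\}$ that is closed under negation and has VC dimension $\mathcal D\ge1$. We assume the usual measurability conditions. A *vote* is the average of the rules in $\mathcal H\cup\{-1,+1\}$ under some probability distribution. We write $\mathcal T_k$ for the decision trees with leaves in $\{-1,+1\}$ and at most $k$ decision nodes, each of which tests a base-rule. Given instances $x_i$ and real weights $w_i$, the *base learner* returns a tree $T\in\mathcal T_k$ that maximizes $\sum_iw_iT(x_i)$.

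The Bayes rule of $\mathrm p^*$ is $b(x)=\mathrm{sign}(f(x))$ for an unknown vote $f$. Let $\rho(x)$ be the probability that the training label of $x$ differs from $b(x)$. If clean labels are deterministic, $\rho(x)$ is the flip probability. The conditional mean of the training label is

$$u(x)=b(x)\big(1-2\rho(x)\big).$$

We consider noise of the form

$$\rho(x)=\varphi_c(g_c(x))\quad\text{whenever } b(x)=c,\qquad c\in\{-1,+1\},\tag{1}$$

where $\varphi_{-1},\varphi_{+1}:[-1,1]\to[0,1]$ are nondecreasing and $B$-Lipschitz, with $B\ge1$. The functions $\varphi_c$ and $g_c$ are unknown. We distinguish two models.

- In *single-vote noise*, $g_{-1}$ and $g_{+1}$ are votes and $\varphi_c\le1/2$.
- In *$m$-vote noise*, $g_{-1}$ and $g_{+1}$ are formed by taking maxima and minima of two lists of votes of total length $m$. The values of $\varphi_c$ may reach $1$.

The first model includes class-dependent linear, logistic, and probit noise, scaled to $[0,1/2]$, in directions unrelated to $f$. Taking $g_c=cf'$ for a reference vote $f'$ concentrates the noise on the largest margins, which is a soft version of the attack tested in [1].

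The second model includes scores $g_c$ computed from votes by a ReLU network of fixed size. Indeed, a continuous piecewise affine function is a max–min combination of its pieces [9]. The pieces become votes after a rescaling that is absorbed in $B$.

### 2.2 Related work

Suppose that only $\rho(x)\le\eta<1/2$ is assumed (Massart noise). Then efficient methods for halfspaces and for boosting reach error $\eta+\varepsilon$ on noisy labels [5–8]. Doing better is hard for black-box boosters [7] and for statistical query algorithms [10]. The Bayes risk can be approached by approximating the sign function with polynomials, at a cost exponential in $1/\gamma$ [11]. For noise as in (1), one can also search over approximations of $g_c$, at a cost exponential in $B/\varepsilon$.

Efficient consistent methods exist when $u$ is a monotone Lipschitz function of one linear score [12], which covers noise that decreases with the distance to the decision boundary [13]. To our knowledge, no subexponential distribution-free guarantee was available when the noise follows a second, unknown score.

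Several of our tools are known. The algorithm is a version of boosting with branching programs [12, 14], in the form used for multicalibration [15]. Globus-Harris et al. [16] showed that such methods reach the Bayes predictor under a weak learning condition. Our task is to prove such a condition for (1). We start from the polynomials of Newman [17] and of Beigel, Reingold, and Spielman [18], which were used in [19, 20] to learn noise-free intersections of halfspaces.

For the lower bounds, we use the fact that an intersection of two majorities has logarithmic threshold degree. Sherstov [23] proved this, following [21, 22], and we give a short proof of the version needed. Correlational query bounds for intersections of two halfspaces appear in [24]. Random base-rules that hide the useful ones have been used in other lower bounds for boosting, such as [25].

## 3 Weak learning with small trees

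Consider a region of instances with distribution $\mathrm q$, on which the current estimate of $u$ is a constant $v\in[-1,1]$. The *edge* available to the base learner is

$$e_k(\mathrm q,v)=\sup_{T\in\mathcal T_k}\mathbb E_{\mathrm q}\{(u(x)-v)T(x)\}.$$

For $\gamma,\varepsilon\in(0,1]$, let

$$\ell=\Big\lceil\log_2\frac{32B}{\gamma\varepsilon}\Big\rceil.\tag{2}$$

Our first result states that the edge can be small only if the estimate is already accurate.

**Theorem 1.** There is an absolute integer constant $C$ such that the following holds for single-vote noise and $k=C\ell$. For every distribution $\mathrm q$ on $\mathcal X$ and every $v\in[-1,1]$,

$$\mathbb E_{\mathrm q}|u-v|\le\frac\varepsilon2+2\,\mathrm q\{|f|<\gamma\}+2^{k^2}e_k(\mathrm q,v).\tag{3}$$

*Proof.* See Appendix B.

The function $u$ jumps at the decision boundary, so approximating it outside the margin can require polynomials of degree of order $1/\gamma$. The proof needs only the sign of $u-v$. For $v\ge0$, this residual can be positive only if $f\ge0$ and the noise vote is below a threshold. It therefore has the sign pattern of an intersection of two halfspaces, which a polynomial of logarithmic degree reproduces outside two narrow bands.

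Those bands require care. The noise vote has no margin around its threshold, and the magnitude of the polynomial varies so much that a few instances inside a band could cancel all the others. Lemma 5 adds a zero of high order along each band. This makes every instance with the wrong sign harmless, whatever the distribution, and keeps the degree logarithmic.

The same inequality holds for the richer noise model with trees of polylogarithmic size.

**Theorem 2.** For $m$-vote noise, there is an integer $k\ge\ell$ that depends only on $m$ and $\ell$, with $k=O_m(\ell^{2^m})$, such that (3) holds for every $\mathrm q$ and $v$.

*Proof.* See Appendix C.

The new difficulty is that instances with a large residual may lie inside the band of a vote that is irrelevant for them. The proof handles this by induction on the number of such votes.

## 4 Sequential learning with Bayes-risk guarantees

Inequality (3) applies to any region with a constant estimate. It is therefore natural to boost separately on each level set of the current estimate.

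### 4.1 Learning algorithm

Algorithm 1 keeps an estimate $\hat u$ with values in the grid $\mathcal V=\{-1,-1+\lambda,\dots,1\}$, where $1/\lambda$ is an integer.

> **Algorithm 1.** Boosting on level sets
>
> **Input:** training samples, tree size $k$, step $\lambda$.
>
> 1. Set $\hat u=0$.
> 2. For each $v\in\mathcal V$, call the base learner on the samples with $\hat u(x_i)=v$ and weights $y_i-v$. Let $T_v$ be its answer.
> 3. Define $G(x)=T_{\hat u(x)}(x)$ and $E=\frac1n\sum_i(y_i-\hat u(x_i))G(x_i)$.
> 4. If $E>\lambda$, replace $\hat u$ by $\hat u+\lambda G$, clipped to $[-1,1]$, and return to Step 2.
>
> **Output:** $\hat u$ and $\mathrm h=\mathrm{sign}(\hat u)$.

**Computational cost:** Each update lowers $\frac1n\sum_i(y_i-\hat u(x_i))^2$ by at least $2\lambda E-\lambda^2>\lambda^2$. This quantity starts at $1$, so there are fewer than $\lambda^{-2}$ updates. Each round makes at most $3/\lambda$ calls to the base learner.

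### 4.2 Theoretical analysis

The following is the main guarantee of the paper.

**Theorem 3.** Take $k$ from Theorem 1 for single-vote noise, or from Theorem 2 for $m$-vote noise, and let $1/\lambda=\lceil2^{k^2+2}/\varepsilon\rceil$. There is an absolute constant $C'$ such that, if

$$n\ge2^{C'k^2}\big(\mathcal D+\ln(1/\delta)\big),$$

then with probability at least $1-\delta$, Algorithm 1 satisfies

$$\mathbb E|\hat u-u|\le\Delta:=\varepsilon+2\,\mathbb P\{|f(x)|<\gamma\}.\tag{4}$$

On the same event, if $\rho(x)\le\eta<1/2$ for all $x$, then

$$R(\mathrm h)\le R(b)+\frac{\Delta}{1-2\eta}.\tag{5}$$

Without any bound on $\rho$, we have $R(\mathrm h)\le R(b)+\Delta+2\,\mathbb E\rho(x)$.

*Proof.* See Appendix D.

Bound (5) contains neither the mean nor the variance of the flip probability. If the Bayes rule has margin $\gamma$, the excess risk is at most $\varepsilon/(1-2\eta)$. Instances inside the margin are charged only in proportion to their probability. The method also learns the noise: if $\rho\le1/2$, then $(1-|\hat u|)/2$ estimates $\rho$ with mean absolute error at most $\Delta/2$.

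As an example, take decision stumps on the Euclidean unit ball of $\mathbb R^d$. Each coordinate is an average of stumps, so $w^\top x/\sqrt d$ is a vote whenever $\|w\|_2\le1$. Exhaustive search implements the base learner in time $(nd)^{O(k)}$. Hence, for fixed $\eta$ and $\delta$, halfspaces with margin $\gamma$ are learned to excess risk $\varepsilon$ in time

$$\exp\!\big(O(\log^3(2dB/\gamma\varepsilon))\big).$$

This holds for any marginal and any monotone $B$-Lipschitz noise, bounded by $\eta$, along unknown directions.

## 5 Lower bounds for general boosting methods

This section shows that the tree size and the sample size in Theorem 3 are forced by the problem.

A *boosting method* receives $n$ training samples and makes at most $n_{\rm calls}$ adaptive calls to the base learner for $\mathcal T_k$, with any instances and weights. Each answer reveals the tree and the values, on all of $\mathcal X$, of the base-rules at its nodes. Ties are broken by an order on trees that is part of the problem. The method has no other access to $\mathcal H$. It may be randomized, know the marginal, use unlimited computation, and output any rule.

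**Theorem 4.** Let $\gamma=2^{-L}$ for a sufficiently large integer $L$. Consider a boosting method with $n,k,n_{\rm calls}\ge1$ that satisfies one of the following conditions:

1. $k\le L/50$;
2. $k\le\gamma^{-1/4}$ and $n\le2^{L^2/200}$;
3. $k\le\gamma^{-1/2}/5$.

Then there is a problem on which its expected risk is at least $1/30$, although $R(b)=0$, $|f|\ge\gamma$ everywhere, $\rho(x)\in\{0,1/4\}$, and

$$\log|\mathcal H|=O\big(k(L+\log\log(n+2))+\log n_{\rm calls}\big).$$

In cases 1 and 2, the noise is single-vote noise with $B=1/\gamma$.

*Proof.* See Appendix E.

For $B=1/\gamma$ and small fixed $\varepsilon$, Theorems 3 and 4 match. Trees with $\Theta(\log(1/\gamma))$ nodes are necessary and sufficient. The factor $2^{\Theta(\log^2(1/\gamma))}$ in the sample size is also necessary, even for trees with $\gamma^{-1/4}$ nodes.

The obstacle comes from the access to $\mathcal H$. An exhaustive search over majorities of $O(\gamma^{-2})$ base-rules reaches any fixed accuracy on these problems with $O(\gamma^{-2}\log|\mathcal H|)$ samples.

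For comparison, one node suffices under uniform noise. In that case $u-v$ has either a constant sign or the sign of $f$, so that $\mathbb E_{\mathrm q}|u-v|\le2\,\mathrm q\{|f|<\gamma\}+e_1(\mathrm q,v)/\gamma$. Table 1 summarizes the three regimes.

**Table 1.** Decision nodes needed to boost to a small fixed excess risk, for $\rho\le1/4$.

| Type of noise | Nodes per tree |
|---|---|
| Uniform | $1$ |
| Single-vote, $B=1/\gamma$ | $\Theta(\log(1/\gamma))$ |
| Unstructured | $\Omega(\gamma^{-1/2})$ |

## 6 Conclusion

Instance-dependent noise need not leave a permanent gap between boosting and the Bayes risk. When the flip probabilities are monotone Lipschitz functions of votes, boosting trees of logarithmic size recovers both the Bayes rule and the noise, under any distribution of instances. The lower bounds determine the order of the tree size and of the logarithm of the sample size that this requires.

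**Limitations:** The guarantees are quasi-polynomial with large constants, and we make no claim about practical performance. They require (1) to hold exactly, and we do not know the optimal exponent in Theorem 2. Theorem 4 does not exclude polynomial-time algorithms that inspect the base-rules directly. However, estimating $u$ in polynomial time would learn intersections of two margin halfspaces, for which we know of no polynomial-time algorithm [20, 24]. To see this, replace the negative labels of such an intersection by fair coins, which produces single-vote noise.

# Appendices

## A Auxiliary lemmas

The first lemma builds a polynomial that has a prescribed sign wherever it is not negligible. The polynomial $Q$ in its proof follows [17, 18].

**Lemma 5.** There are integers $1\le C_1\le C_2\le\cdots$ with the following property. Let $r,\ell\ge1$ be integers, $\beta=2^{-\ell}$, and $F:\{-1,1\}^r\to\{-1,1\}$. There is a polynomial $P$ of degree at most $C_r\ell$, with $\|P\|\le2^{C_r\ell^2}$, such that for $z\in[-1,1]^r$ and $d(z)=\min_i|z_i|$:

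- (a) $F(\mathrm{sign}\,z)P(z)\ge1$ if $d(z)\ge\beta$;
- (b) $F(\mathrm{sign}\,z)P(z)\ge0$ if $d(z)\ge\beta^{r+1}$;
- (c) $|P(z)|\le\beta$ if $d(z)<\beta^{r+1}$.

*Proof.* Let $h=(r+1)\ell$ and

$$N(s)=\prod_{j=0}^h(s+2^{-j}),\qquad Q(z)=\sum_{\sigma\in\{-1,1\}^r}F(\sigma)\prod_{i=1}^rN(\sigma_iz_i)^{2r}.$$

For $s\in[2^{-h},1]$, each ratio $|2^{-j}-s|/(2^{-j}+s)$ is at most $1$. It is at most $1/3$ for an index $j$ with $2^{-j}\le s\le2^{1-j}$. Thus $|N(-s)|\le N(s)/3$.

Suppose that $d(z)\ge\beta^{r+1}=2^{-h}$. Relative to the term $\sigma=\mathrm{sign}\,z$, the other terms of $Q$ have total absolute value at most $(1+9^{-r})^r-1<1/2$. Therefore

$$F(\mathrm{sign}\,z)Q(z)\ge\frac12\prod_iN(|z_i|)^{2r}.\tag{6}$$

The degree of $Q$ is at most $D=2r^2(h+1)$. Since $\|N\|\le e^2<8$, we have $\|Q\|\le2^r8^{2r^2}\le2^{7r^2}$. Take the even integer $J=D+10r^2$ and define

$$P(z)=2\beta^{-(D+rJ)}Q(z)\prod_iz_i^J.$$

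Property (b) follows from (6). If $d(z)\ge\beta$, then $N(|z_i|)\ge\beta^{h+1}$ for every $i$, so the right side of (6) is at least $\beta^D/2$. This gives (a). If $d(z)<\beta^{r+1}$, then

$$|P(z)|\le2^{7r^2+1}\beta^{(r+1)J-D-rJ}=2^{7r^2+1}\beta^{10r^2}\le\beta,$$

which is (c). Finally, $P$ has degree at most $D+rJ=O_r(\ell)$, and $\log_2\|P\|\le7r^2+1+\ell(D+rJ)=O_r(\ell^2)$. ∎

**Lemma 6.** If $z_1,\dots,z_r$ are votes and $P$ has degree at most $k$, then

$$\big|\mathbb E_{\mathrm q}\{(u-v)P(z_1,\dots,z_r)\}\big|\le2^k\|P\|\,e_k(\mathrm q,v).$$

*Proof.* A product of at most $k$ votes is an average of signed products of at most $k$ base-rules. Each such product is a signed sum of at most $2^k$ indicators, one for each joint value of its base-rules. Each indicator equals $(1+T)/2$ for some $T\in\mathcal T_k$. The class $\mathcal T_k$ contains the constants $\pm1$ and is closed under negation. Hence the correlation of each indicator with $u-v$ is at most $e_k(\mathrm q,v)$ in absolute value. Summing over the monomials of $P$ gives the result. ∎

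**Lemma 7.** For $v\in[-1,1]$ and $c\in\{-1,1\}$, there is $\theta_c\in[-2,2]$ such that $\Lambda_c=(g_c-\theta_c)/3$ satisfies

$$-c\,\Lambda_c\,(u-v)\ge0\qquad\text{and}\qquad|u-v|\le6B|\Lambda_c|$$

at every $x$ with $b(x)=c$. Moreover, $(g-\theta_c)/3$ is a vote whenever $g$ is a vote.

*Proof.* Extend $\varphi_c$ continuously to $[-2,2]$ with slope $1$ outside $[-1,1]$. The extension is nondecreasing and $B$-Lipschitz, and its range contains $[0,1]$. Choose $\theta_c$ with $\varphi_c(\theta_c)=(1-cv)/2$. Where $b=c$, we have

$$u-v=-2c\big(\varphi_c(g_c)-\varphi_c(\theta_c)\big),$$

which gives both inequalities. The last claim holds because $(g-\theta_c)/3=\frac13g+\frac23(-\theta_c/2)$ and every constant in $[-1,1]$ is a vote. ∎

## B Proof of Theorem 1

Let $\beta=2^{-\ell}$, $k=2C_2\ell$, and $e_k=e_k(\mathrm q,v)$. Put $c=\mathrm{sign}(v)$ and $w=c(u-v)$, so that $-2\le w\le1$. Consider the pair of votes $z=(cf,\Lambda_c)$.

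Where $b=-c$, we have $w=-(1-2\rho)-|v|\le0$, because $\rho\le1/2$. Where $b=c$, Lemma 7 gives $\Lambda_cw\le0$. Let $F$ equal $1$ at $(1,-1)$ and $-1$ at the other three sign vectors. Then $wF(\mathrm{sign}\,z)\ge0$ whenever $d(z)>0$.

Take $P$ from Lemma 5. Its three properties imply, at every instance,

$$wP(z)\ge|w|\,\mathbb 1\{d(z)\ge\beta\}-2\beta.\tag{7}$$

If $w>0$, then $b=c$ and $w\le\min\{1,6B|\Lambda_c|\}$. Consequently,

$$(w)_+\le|w|\,\mathbb 1\{d(z)\ge\beta\}+6B\beta+\mathbb 1\{|f|<\beta\}.\tag{8}$$

Constant trees give $|\mathbb E_{\mathrm q}w|\le e_k$. Using $|w|=2(w)_+-w$, (7), (8), and Lemma 6, we get

$$\mathbb E_{\mathrm q}|w|\le16B\beta+2\,\mathrm q\{|f|<\beta\}+\big(1+2^{k+1+C_2\ell^2}\big)e_k.$$

By (2), $\beta\le\gamma$, $16B\beta\le\varepsilon/2$, and $\ell\ge5$. The coefficient of $e_k$ is at most $2^{k^2}$, since $k^2=4C_2^2\ell^2$. This proves (3). ∎

## C Proof of Theorem 2

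Let $z_0=f$. Replace each vote $g$ in the list for class $c$ by $(g-\theta_c)/3$, and call the resulting votes $z_1,\dots,z_m$. Maxima and minima commute with nondecreasing maps. Hence $\Lambda_c$ is obtained by applying the formula for $g_c$ to these votes, and we write it as $\Lambda_c(z)$.

**Choice of scales.** Let $C=C_{m+1}$ and define

$$\ell_m=\ell,\qquad\ell_{j-1}=(C+m+8)\ell_j^2,\qquad\beta_j=2^{-\ell_j},\qquad W_j=2^{C\ell_j^2}.$$

Take $k=2C\ell_0$, which is $O_m(\ell^{2^m})$. Since $B\le2^\ell$, for $1\le j\le m$ we have

$$\beta_{j-1}\le\beta_j^{m+2},\qquad(W_j+1)(6B+3m)\beta_{j-1}\le\beta_j/2.\tag{9}$$

Write $e_k=e_k(\mathrm q,v)$. If $e_k\ge2^{1-k^2}$, then (3) holds because $|u-v|\le2$. We may therefore assume $e_k<2^{1-k^2}$, which gives

$$2^kW_je_k\le\beta_j/2\qquad\text{for }0\le j\le m.\tag{10}$$

**The induction.** For $I\subseteq\{1,\dots,m\}$, let

$$A_I=\big\{x:|z_i(x)|\ge\beta_{|I|}\text{ for all }i\in\{0,\dots,m\}\setminus I\big\}.$$

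We prove by induction on $j=|I|$ that

$$\mathbb E_{\mathrm q}\{|u-v|\,\mathbb 1_{A_I}\}\le3\beta_j.\tag{11}$$

Given signs $\sigma_i$ for $i\notin I$, set $\sigma_i=1$ for $i\in I$ and define $F_I(\sigma)=-\sigma_0\Lambda_{\sigma_0}(\sigma)$. Let $P$ be the polynomial of Lemma 5 for $F_I$ and $\ell_j$, in the variables $z_i$ with $i\notin I$. Then $|P|\le\|P\|\le W_j$ on the cube. We claim that, at every instance,

$$|u-v|\,\mathbb 1_{A_I}\le(u-v)P+2\beta_j+(W_j+1)\Big[6B\beta_{j-1}+\sum_{i\in I}|u-v|\,\mathbb 1_{A_{I\setminus\{i\}}}\Big],\tag{12}$$

where the bracket is omitted for $j=0$.

In case (c) of Lemma 5, the left side of (12) is zero and $(u-v)P\ge-2\beta_j$. So suppose that the condition in (b) holds. If $(u-v)F_I(\mathrm{sign}\,z)\ge0$, then (12) follows from (a) and (b). For $j=0$ this sign condition always holds, by Lemma 7 and the identity $\mathrm{sign}\,\Lambda_c(z)=\Lambda_c(\mathrm{sign}\,z)$.

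For $j\ge1$, put $\kappa=\beta_{j-1}$. By (9), $|z_i|\ge\kappa$ for all $i\notin I$. Inequality (12) also holds whenever the bracket is at least $|u-v|$, because $|P|\le W_j$. There are three cases.

1. Some $i\in I$ has $|z_i|\ge\kappa$. Then $x\in A_{I\setminus\{i\}}$, so the bracket is at least $|u-v|$.
2. We have $|\Lambda_b(z)|<\kappa$. Then $|u-v|\le6B\kappa$ by Lemma 7, and the bracket is again at least $|u-v|$.
3. We have $|z_i|<\kappa$ for all $i\in I$, and $|\Lambda_b(z)|\ge\kappa$. Let $z'$ be $z$ with the coordinates in $I$ replaced by $\kappa/2$. The nondecreasing map $\chi(s)=\mathrm{sign}(s)\mathbb 1\{|s|\ge\kappa\}$ agrees on $z$ and $z'$ coordinatewise. Thus $\chi(\Lambda_b(z'))=\chi(\Lambda_b(z))\ne0$, and $\mathrm{sign}\,\Lambda_b(z)=\Lambda_b(\mathrm{sign}\,z')$. Lemma 7 now gives $(u-v)F_I(\mathrm{sign}\,z)\ge0$.

This proves (12). Take expectations. By Lemma 6 and (10), the first term on the right contributes at most $\beta_j/2$. By the induction hypothesis and (9), the last term contributes at most $\beta_j/2$. This establishes (11).

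For $I=\{1,\dots,m\}$, we have $A_I=\{|f|\ge2^{-\ell}\}$. Therefore

$$\mathbb E_{\mathrm q}|u-v|\le3\cdot2^{-\ell}+2\,\mathrm q\{|f|<2^{-\ell}\},$$

which implies (3). ∎

## D Proof of Theorem 3

Let $N=4k\lambda^{-3}$. Let $\mathcal G$ be the class of branching programs with $N$ decision nodes, tests in $\mathcal H$, and outputs in $\{-1,0,1\}$. Each update of Algorithm 1 adds at most $3k/\lambda$ nodes to a program for $\hat u$. Hence $\mathbb 1\{\hat u=v\}T\in\mathcal G$ for the final estimate, every $v\in\mathcal V$, and every $T\in\mathcal T_k$.

A node is specified by a base-rule and two successors. By Sauer's lemma, $\mathcal G$ has at most

$$\Pi=\big((en/\mathcal D)^{\mathcal D}(N+3)^2\big)^N$$

restrictions to $n\ge\mathcal D$ points. We use the following standard consequence of Massart's lemma and the Rademacher bound [26, Chapter 3]. For a $[-1,1]$-valued class closed under negation with at most $\Pi$ restrictions, with probability at least $1-\delta/2$ all sample averages are within

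$$\xi=2\sqrt{\frac{2\ln\Pi}{n}}+\sqrt{\frac{2\ln(2/\delta)}{n}}$$

of their expectations. Apply this to the functions $G(x)$ and to the functions $yG(x)$, for $G\in\mathcal G$. Since $1/\varepsilon\le2^k$, both $N$ and $1/\lambda$ are $2^{O(k^2)}$. A sufficiently large $C'$ therefore ensures $\xi\le\lambda^2/6$.

At termination, the best empirical edges of the level sets sum to $E\le\lambda$. With probability at least $1-\delta$, it follows that

$$\sum_{v\in\mathcal V}\sup_{T\in\mathcal T_k}\mathbb E\big\{(u-v)T\,\mathbb 1\{\hat u=v\}\big\}\le\lambda+\frac3\lambda\cdot2\xi\le2\lambda.$$

Apply (3) to the conditional distribution on each level set of positive probability. Multiplying by that probability and summing gives

$$\mathbb E|\hat u-u|\le\frac\varepsilon2+2\,\mathbb P\{|f|<\gamma\}+2^{k^2+1}\lambda\le\Delta.$$

If $\mathrm h(x)\ne b(x)$, then $b\hat u\le0$ at $x$, so $|\hat u-u|\ge b(u-\hat u)\ge1-2\rho$ there. Thus $\mathbb P\{\mathrm h\ne b\}\le\Delta+2\,\mathbb E\rho$ in general, and $\mathbb P\{\mathrm h\ne b\}\le\Delta/(1-2\eta)$ if $\rho\le\eta<1/2$. Both risk bounds follow from $R(\mathrm h)-R(b)\le\mathbb P\{\mathrm h\ne b\}$. ∎

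## E Proof of Theorem 4

We first construct noise under which the label is uncorrelated with all low-degree polynomials of two votes. We then hide the base-rules of those votes among independent copies.

**Lemma 8.** Let $k_0\ge1$ be an integer and $\mathcal S=\{\pm8\cdot64^i\gamma:0\le i\le4k_0\}$. There are distributions $P_+$ and $P_-$ of $(t,a)\in\mathcal S^2$ with equal moments up to total degree $k_0$, such that $P_+$ is supported on $\{t>0,a>0\}$, $P_-$ is supported on its complement, and $P_-\{t<0\}\ge1/2$.

*Proof.* Suppose that no distributions with these supports have equal moments. Then the two convex hulls of moment vectors are disjoint. Hence some polynomial $P$ of degree at most $k_0$ is positive on the first support and negative on the second.

Let $G=4k_0+1$, and consider the grid of points $(64^i\gamma,64^j\gamma)$ with $0\le i,j\le G$. After a small perturbation of the coefficients, one term of $P$ has strictly largest absolute value at each grid point. Along a row, the exponent of $t$ in this dominant term is nondecreasing and determines the term. So the dominant term changes at most $k_0$ times in each row, and likewise in each column. At most $4k_0G<G^2$ cells have a change along one of their sides. Some cell therefore has the same dominant term at all four corners.

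Write these corners as $(8^{\pm1}t,8^{\pm1}a)$, where $(t,a)\in\mathcal S^2$. Consider a term whose exponents differ from those of the dominant term by $(i,j)$. Comparing the two terms at the corner in the direction of $(i,j)$ shows that its relative size at $(t,a)$ is at most $8^{-|i|-|j|}$. These relative sizes sum to at most $(9/7)^2-1<1$.

At the four points $(\pm t,\pm a)$, the polynomial $P$ thus has the sign of a single term, so the product of its four signs is $+1$. But exactly one of those signs should be positive, which is a contradiction.

Finally, average $P_+$ and $P_-$ with their images under the exchange of $t$ and $a$. This preserves the supports and the equality of moments, and gives $P_-\{t<0\}\ge1/2$. ∎

**Step 1: a distribution of states.** A state is a triple $(t,a,\rho)$, with label mean $u=\mathrm{sign}(t)(1-2\rho)$. Put $v=3/4$. We construct a finite signed measure $\mu$ on states that has the sign of $u-v$ and integrates to zero every polynomial in $(t,a)$ of degree at most $k_0$.

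In cases 1 and 2, take $k_0=\lfloor(L-6)/48\rfloor$ and $\mu=P_+-P_-$. Set $\rho=0$ if $a>0$ and $\rho=1/4$ if $a<0$. Then $u>v$ exactly when $t>0$ and $a>0$. All states satisfy $8\gamma\le|t|,|a|\le\sqrt\gamma$. In case 1, we have $k\le k_0$ for large $L$.

In case 3, take $k_0=k$ and $a=0$. Let $t_0,\dots,t_k$ be the extremal points of the Chebyshev polynomial of degree $k$, rescaled to $[2\gamma,1]$. Lagrange interpolation gives numbers $c_i$ such that $P(-2\gamma)=\sum_ic_iP(t_i)$ for every $P$ of degree at most $k$. Their signs alternate, so $\sum_i|c_i|$ is the absolute value of the rescaled Chebyshev polynomial at $-2\gamma$. For small $\gamma$,

$$1\le\sum_i|c_i|\le\cosh\big(k\,\mathrm{arccosh}(1+9\gamma)\big)\le\cosh\big(k\sqrt{18\gamma}\big)\le\frac32.$$

Let $\mu$ have mass $c_i$ at $t_i$ and mass $-1$ at $-2\gamma$. Set $\rho=1/4$ at the points $t_i$ with $c_i<0$, and $\rho=0$ at all other points.

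In all cases, let $\pi$ be the probability distribution proportional to $|\mu|/|u-v|$. We have $|u-v|=1/4$ for $t>0$, and $5/4\le|u-v|\le7/4$ for $t<0$. The normalizing constant is thus at most $8$. The measure $|\mu|$ gives mass at least $1/2$ to $\{t<0\}$ and at least $1$ to $\{t>0\}$. Consequently,

$$\pi\{t<0\}\ge\frac1{28},\qquad\pi\{t>0\}\ge\frac12,\qquad\mathbb E_\pi\{(u-v)t^ia^j\}=0\ \text{ for }i+j\le k_0.\tag{13}$$

**Step 2: a random problem.** Let $\mathcal X$ have $1000n^2$ points, with the uniform distribution, and put

$$K=\lceil2\gamma^{-2}\ln(4\cdot10^6n^2)\rceil,\qquad M=6000\,k\,n_{\rm calls}(2K)^k.$$

Generate independent groups $0,1,\dots,M$, each with $2K$ base-rules. For each group and each $x$, draw an independent state from $\pi$. Given that state, the values of the group's rules at $x$ are independent signs, $K$ with mean $t$ and $K$ with mean $a$. The set $\mathcal H$ consists of these rules and their negations, and has the stated size.

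Negations do not change $\mathcal T_k$, so we describe trees by the indices of the generated rules. Ties are broken by an independent, uniformly random order on these descriptions. The state of group $0$ determines the clean label $\mathrm{sign}(t)$ and the flip probability of each instance.

Call the problem *valid* if, at every $x$, the averages of the two halves of group $0$ are within $\gamma$ of $t$ and $a$, respectively. By Hoeffding's inequality, this fails with probability at most $4|\mathcal X|e^{-K\gamma^2/2}\le1/1000$.

In a valid problem, the first average is a vote $f$ with $|f|\ge\gamma$ and the sign of the clean label. In cases 1 and 2, let $g$ be the negative of the second average. Then $\rho=\varphi(g)$, where $\varphi$ equals $0$ below $-\gamma$, equals $1/4$ above $\gamma$, and is linear in between. Valid problems thus have all the properties in the theorem.

**Step 3: a few rules are nearly independent of the labels.** Define a *null experiment* in which clean labels and flip probabilities come from an additional independent copy of the states. Fix a set $S$ of $k$ indices in group $0$, and write $z_i\in\{t,a\}$ for the conditional mean of rule $i$.

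Consider the probability that one instance has training label $y$ and rule values $(\sigma_i)_{i\in S}$. Since $\mathbb E_\pi u=v$, the ratio of this probability in the real experiment to that in the null experiment is

$$1+\frac{y\,\mathbb E_\pi\{(u-v)\prod_{i\in S}(1+\sigma_iz_i)\}}{(1+yv)\,\mathbb E_\pi\prod_{i\in S}(1+\sigma_iz_i)}.$$

In cases 1 and 3, the numerator vanishes by (13), so the two laws agree. In case 2, only terms of degree above $k_0$ remain. The numerator then has absolute value at most

$$2\sum_{j>k_0}(k\sqrt\gamma)^j\le4\gamma^{(k_0+1)/4},$$

and the denominator is at least $(1-k\sqrt\gamma)/4\ge1/8$. The ratio is therefore at most $1+32\cdot2^{-L(L-6)/192}$, which is at most $1+1/n$ for large $L$.

Let $U$ be the event that the training instances are distinct. Its complement has probability at most $1/2000$. Different instances have independent states, and outside the training set the rules in $S$ have the same law in both experiments. Hence, on $U$, the joint law of the training samples and the rules in $S$ has likelihood ratio at most $(1+1/n)^n<3$.

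**Step 4: the base learner does not reveal group 0.** Define the *reference run* by restricting the base learner to groups $1,\dots,M$, with the same samples, order, and internal randomness. Let $E_S$ be the event that some answer of this run is beaten by a tree whose rules belong to $S$ or to groups $1,\dots,M$. A tree beats an answer if it has a larger objective, or an equal objective and higher priority.

In the null experiment, the $M+1$ groups are exchangeable and the unrestricted run reveals rules from at most $k\,n_{\rm calls}$ of them. It therefore uses group $0$ with probability at most $k\,n_{\rm calls}/(M+1)$. If it does not use group $0$, it coincides with the reference run and none of its answers is beaten. So $E_S$ has null probability at most $k\,n_{\rm calls}/(M+1)$.

The event $E_S$ depends only on the training samples, the rules in $S$, and independent variables that have the same law in both experiments. Step 3 and a union bound give, in the real experiment,

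$$\mathbb P\Big\{U\cap\bigcup_SE_S\Big\}\le(2K)^k\,\frac{3k\,n_{\rm calls}}{M+1}\le\frac1{2000}.$$

Every tree uses at most $k$ rules of group $0$. If no $E_S$ occurs, the actual run thus equals the reference run. The two runs differ with probability at most $1/1000$.

**Step 5: the risk.** Given the training samples, the output of the reference run is independent of the clean labels at all other instances. By (13), its expected risk is at least $0.999/28$. For the actual output $\mathrm h$, we obtain

$$\mathbb E\big\{R(\mathrm h)\,\mathbb 1\{\text{valid}\}\big\}\ge\frac{0.999}{28}-\frac2{1000}>\frac1{30}.$$

Hence there is a valid problem, with a fixed order for ties, on which the expected risk of the method is at least $1/30$. ∎
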